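\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}

\title{A counting proof of the cubic criterion for\\ well-formed codes to be 2-inductively pierced}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural code lists the sets of neurons that fire together. Consider a code realized by a well-formed diagram of simple closed curves in the plane. A theorem of Hoch, Muthiah, and Obatake says that the code is 2-inductively pierced if its toric ideal contains a cubic $p_{111w}p_{000v}^2-p_{100w}p_{010v}p_{001v}$ and every such cubic, on any ordered triple of neurons, has $w=v$. We prove this by comparing one count of the codewords with Euler's formula. The proof does not use convexity, and it also yields their criterion for 1-inductively pierced codes.
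\end{abstract}

\section{Introduction}

A place cell, first observed by O'Keefe and Dostrovsky \cite{OD}, is a neuron that is active when an animal is in one region of its surroundings, called the place field of the cell. The overlaps among place fields are recorded by a neural code, and one would like to recover a picture of the fields from the code. This is easiest for inductively pierced codes, which can be assembled one neuron at a time. They originate in work of Stapleton, Zhang, Howse, and Rodgers on drawing Euler diagrams \cite{SZHR}.

Gross, Obatake, and Youngs \cite{GOY} proposed using the toric ideal of a code to detect this property. For well-formed planar codes, Hoch, Muthiah, and Obatake \cite{HMO} gave sufficient conditions for being 1- or 2-inductively pierced in terms of certain cubics in that ideal. Later, Lienkaemper \cite{L} studied the geometry and algebra of inductively pierced codes, and Curry, Jeffs, Youngs, and Zhao \cite{CJYZ} characterized them through the canonical form of the neural ideal and chordal graphs. The only earlier argument we know for the cubic criterion is the one in \cite{HMO}. It restricts the code to three neurons and considers the positions of a fourth, obstructing field. Two of its steps need further justification, as we explain in Section 4.

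In this paper we replace the study of obstructions by a count. The hypothesis groups the codewords into cubes of dimension at most three. Euler's formula forces these cubes to overlap as little as possible, and adding them in turn builds the code by piercings. Theorem~\ref{main} is the main theorem of \cite{HMO}, and Proposition~\ref{one} is its companion for 1-inductively pierced codes. The only outside results we use are the Jordan curve theorem and Euler's formula.

Section 2 fixes terminology, Section 3 contains the proofs, and Section 4 compares them with earlier work.

\section{Background}

A \emph{neural code} on $n\ge1$ neurons is a family $\C$ of subsets of $[n]=\{1,\dots,n\}$, called \emph{codewords}, with $\emptyset\in\C$. A neuron \emph{fires} in $\C$ if it belongs to some codeword. We abbreviate $v\cup\{i\}$ to $vi$, $v\cup\{i,j\}$ to $vij$, and so on.

\begin{defn}[\cite{GOY,HMO}]
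A \emph{diagram} consists of simple closed curves $\gamma_1,\dots,\gamma_n$ in the plane, with interiors $U_1,\dots,U_n$. A point $x$ on none of the curves has codeword $\{i: x\in U_i\}$. These codewords form the code of the diagram, and the points with a given codeword form a \emph{zone}. The diagram and its code are \emph{well-formed} if the curves meet in finitely many points, each such point is a crossing of exactly two curves, and every zone is connected.
\end{defn}

Assigning codewords to points of the curves as well, as \cite{HMO} does, affects neither the code nor the connectedness of zones: such a point has the codeword of exactly one of the sectors around it.

\begin{defn}
For disjoint $v,T\subseteq[n]$, the family $\{v\cup S: S\subseteq T\}$ is a \emph{cube} of dimension $|T|$, and the elements of $T$ are its \emph{directions}. Cubes of dimension $1$ and $2$ are \emph{edges} and \emph{squares}.

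Let $F$ be a $k$-dimensional cube contained in a code $\D$, and let $\lambda$ be a neuron that does not fire in $\D$. The \emph{$k$-piercing} of $\D$ by $\lambda$ along $F$ is the code
\[
\D\cup\{\sigma\lambda:\sigma\in F\}.
\]
A code is \emph{$k$-inductively pierced} if it is obtained from $\{\emptyset\}$ by piercings along cubes of dimension at most $k$.
\end{defn}

This is the definition of \cite{GOY}, written as in \cite{L,CJYZ}. In \cite{HMO} the term is reserved for the least possible $k$, so we will prove minimality too. Remark~\ref{picture} checks that our piercings also satisfy the geometric wording of the definition used there.

\begin{defn}
The \emph{toric ideal} $I_\C$ is the kernel of the homomorphism
\[
\mathbb F_2[p_\sigma:\emptyset\ne\sigma\in\C]\longrightarrow\mathbb F_2[x_1,\dots,x_n],\qquad p_\sigma\longmapsto\prod_{i\in\sigma}x_i.
\]
We put $p_\emptyset=1$. A \emph{particular cubic} is a binomial
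\[
p_{wijk}\,p_v^2-p_{wi}\,p_{vj}\,p_{vk},
\]
where $(i,j,k)$ is an ordered triple of distinct neurons and $v,w\subseteq[n]\setminus\{i,j,k\}$.
\end{defn}

In binary notation, with $i,j,k$ written first, this is $p_{111w}p_{000v}^2-p_{100w}p_{010v}p_{001v}$. Its two terms always have the same image. Hence \emph{a particular cubic lies in $I_\C$ exactly when its five subscripts are codewords.}

The crossings of a well-formed diagram cut its curves into \emph{arcs}; a curve without crossings counts as one arc. A \emph{component} is a connected component of the union of the curves. We use three elementary facts.

\begin{enumerate}
\item[(D1)] The four codewords around a crossing of $\gamma_j$ and $\gamma_k$ form a square with directions $j,k$. The two codewords beside an arc of $\gamma_i$ form an edge with direction $i$, which lies in the square at each end of the arc.
\item[(D2)] If $\C$ contains a square with directions $j,k$, then $\gamma_j$ and $\gamma_k$ cross at least twice. Indeed, $U_j$ and $U_k$ are neither nested nor disjoint, so the curves cross, and a closed curve that enters $U_k$ must also leave it.
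\item[(D3)] A component with $V>0$ crossings is a connected $4$-regular plane graph. It has $2V$ arcs, so by Euler's formula it has $V+2$ faces.
\end{enumerate}

\section{Main Results}

In this section $\C$ is the code of a fixed well-formed diagram, and we assume that
\begin{equation}\label{hyp}
\text{every particular cubic in $I_\C$ has $w=v$.}\tag{$*$}
\end{equation}
This assumption is used only through the following lemma.

\begin{lem}\label{parallel}
The code $\C$ contains at most two squares with given directions $j,k$. If it contains two, their union is a $3$-dimensional cube.
\end{lem}

\begin{proof}
Let $u\ne v$ be the smallest codewords of two such squares, named so that some neuron $i$ lies in $u\setminus v$. Put $w=u\setminus\{i\}$. Then $wijk,\ wi,\ v,\ vj,\ vk$ are codewords, so $w=v$ by \eqref{hyp}. Thus $u=vi$, and the union is a cube with directions $i,j,k$. There is no third square, since three sets cannot pairwise differ in size by one.
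\end{proof}

\begin{defn}
The \emph{block} of a crossing of $\gamma_j$ and $\gamma_k$ is the union of all squares in $\C$ with directions $j,k$. The blocks of a component $K$ are the blocks of its crossings. If $K$ has no crossings, its only block is the edge formed by the two codewords beside it.
\end{defn}

By Lemma~\ref{parallel}, blocks are cubes of dimension at most $3$. By (D1), a zone that borders $K$ has its codeword in a block of $K$. In particular, $\C$ is the union of all the blocks.

\begin{lem}\label{crossings}
For any two directions $j,k$ of a block $Q$, the curves $\gamma_j$ and $\gamma_k$ cross at least twice, and these crossings have block $Q$. Consequently, at least $|Q|-2$ crossings have block $Q$, and blocks of different components have no direction in common.
\end{lem}

\begin{proof}
The curves cross at least twice by (D2). If $Q$ is a square, it is their block by definition. If $Q$ has dimension $3$, it is the union of two squares with directions $j,k$, and $\C$ has no others by Lemma~\ref{parallel}. So the $d$ directions of $Q$ index curves of a single component, and at least $d(d-1)$ crossings have block $Q$. Finally, $d(d-1)=2^d-2$ for $d=1,2,3$.
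\end{proof}

A \emph{chain} is a nonempty list of distinct blocks of one component $K$ in which each block after the first shares an edge with an earlier one. Every chain extends to a chain of all the blocks of $K$. Indeed, if some block is missing, then an arc of $K$ joins a crossing whose block is listed to a crossing whose block is not, and by (D1) the latter block can be appended.

\begin{lem}\label{count}
Let $Q_1,\dots,Q_r$ be a chain with $r\ge2$. Then
\begin{enumerate}
\item[(a)] $Q_r\cap(Q_1\cup\dots\cup Q_{r-1})$ is a single edge $e$, and
\item[(b)] the direction of $e$ is the only direction that $Q_r$ shares with any of $Q_1,\dots,Q_{r-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Extend the chain to a chain $Q_1,\dots,Q_m$ of all the blocks of its component $K$, and let $V$ be the number of crossings of $K$. Each of the $V+2$ faces of $K$ has a corner at a crossing. The zone at that corner is connected and misses $K$, so it lies inside that face. The blocks of $K$ therefore contain at least $V+2$ different codewords, and
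\begin{equation}\label{euler}
V+2\;\le\;|Q_1\cup\dots\cup Q_m|\;\le\;2+\sum_{t=1}^m\bigl(|Q_t|-2\bigr)\;\le\;2+V.
\end{equation}
The second inequality holds because each block after the first repeats at least two codewords, and the third is Lemma~\ref{crossings}. Equality holds throughout, so each block after the first repeats exactly two codewords.

(b) Suppose $\lambda$ is a direction of both $Q_r$ and $Q_s$, where $s<r$. By Lemma~\ref{crossings}, each of them is the block of a crossing on $\gamma_\lambda$. Follow $\gamma_\lambda$ from a crossing with block $Q_s$ until it first reaches one with block $Q_r$. By (D1), the blocks of consecutive crossings on this route share an edge with direction $\lambda$. Insert the unlisted blocks of the route just before $Q_r$, in order of first appearance. In the resulting chain, $Q_r$ shares with its predecessors both $e$ and an edge with direction $\lambda$. By (a), applied to this new chain, the two edges coincide.
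\end{proof}

\begin{thm}[{\cite[Theorem 3.6]{HMO}}]\label{main}
Let $\C$ be the code of a well-formed diagram of simple closed curves in the plane. Suppose that $I_\C$ contains a particular cubic, and that $w=v$ in every particular cubic in $I_\C$. Then $\C$ is $2$-inductively pierced and is not $1$-inductively pierced.
\end{thm}

\begin{proof}
Order the components from left to right by their leftmost points, breaking ties arbitrarily. For a component $K$, the ray going left from a leftmost point of $K$ begins in a zone that borders $K$. Let $z_K$ be its codeword. The ray either meets no further curve or first meets an earlier component. So $z_K$ is empty or lies in a block of an earlier component. Choose a chain of all the blocks of $K$ whose first block contains $z_K$, and concatenate these chains in the chosen order.

Starting from $\{\emptyset\}$, add the blocks one at a time; the end result is $\C$. Let $Q$ be the next block and $\D$ the code built so far. Every block meets the code to which it is added, so by induction only directions of earlier blocks fire in $\D$. Put $F=\{z_K\}$ if $Q$ is the first block of a component $K$, and otherwise let $F$ be the edge $e$ of Lemma~\ref{count}. Then $F$ is a subcube of $Q$ contained in $\D$. By Lemmas~\ref{crossings} and~\ref{count}(b), the directions of $Q$ that are not directions of $F$ do not fire in $\D$.

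Pierce by one of these directions along $F$, replace $F$ by the doubled cube, and repeat until $F=Q$. This turns $\D$ into $\D\cup Q$ by piercings along cubes of dimension at most $\dim Q-1\le2$. Hence $\C$ is $2$-inductively pierced.

For the last assertion, take any sequence of piercings that builds $\C$, and a particular cubic in $I_\C$ on neurons $i,j,k$. Let $\lambda$ be the last of these three neurons to be added, say along the cube $G$. Later piercings create no new intersections of codewords with $\{i,j,k\}$. The cubic shows that $\{\lambda\}$ and $\{i,j,k\}$ both occur as such intersections, so both arise from codewords $\sigma\lambda$ with $\sigma\in G$. Thus the other two neurons are directions of $G$, and $\dim G\ge2$.
\end{proof}

\begin{prop}[{\cite[Proposition 3.7]{HMO}}]\label{one}
Let $\C$ be the code of a well-formed diagram of simple closed curves in the plane. If $I_\C$ is nonzero and contains no particular cubic, then $\C$ is $1$-inductively pierced and is not $0$-inductively pierced.
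\end{prop}

\begin{proof}
Condition \eqref{hyp} holds vacuously. No block has dimension $3$, since such a cube contains the five subscripts of a particular cubic. So the construction above uses only $0$- and $1$-piercings. If $0$-piercings sufficed, each nonempty codeword would contain a neuron missing from all codewords added before it. The images of the variables $p_\sigma$ would then be algebraically independent, and $I_\C$ would be zero.
\end{proof}

\begin{rem}\label{picture}
In \cite[Definition 2.6]{HMO}, a $k$-piercing is a field whose boundary meets $k$ other boundaries and which adds $2^k$ zones. Our piercings have this property in the given diagram. Suppose the last one is by $\lambda$, along a $k$-dimensional cube $F$. It adds $2^k$ codewords, and by (D1) and (D2) the curve $\gamma_\lambda$ crosses exactly the curves indexed by the directions of $F$. Equality in \eqref{euler} shows that it crosses each of them twice, and if $k=2$ they cross each other. By Euler's formula, erasing $\gamma_\lambda$ lowers the number of connected regions by $1$, $2$, or $4$ for $k=0$, $1$, or $2$. The number of codewords drops by the same amount, so the smaller diagram is well-formed. Its code is a subset of $\C$, so it satisfies \eqref{hyp} and the argument repeats.
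\end{rem}

\section{Discussion}

Both criteria come from the single count \eqref{euler}, whose ingredients are familiar. Treating zones as vertices of a hypercube is standard for Venn diagrams and arrangements of Jordan curves \cite{AK,BGMV}. The identity $d(d-1)+2=2^d$, which holds for $d=1,2,3$ and fails afterwards, underlies the classical proof that Venn diagrams of circles stop at three sets. Building a graph by gluing cubes is a common method for median graphs; see \cite{SMSH}. What we add is that \eqref{hyp} makes Euler's count tight, and that tightness produces a piercing order.

The argument in \cite{HMO} rests on two steps that our proof avoids. One is the claim that a code can fail to be $2$-inductively pierced only because another field meets the triple intersection of three chosen fields. This claim carries the global content of the theorem, and it is supported there only by a reference to the ideas behind \cite[Corollary 3.4]{HMO}. The other is \cite[Proposition 3.3]{HMO}, which says that the restriction of a well-formed code to the three neurons of a particular cubic in $I_\C$ is $2$-inductively pierced. Under \eqref{hyp} this is true, since the last paragraph of the proof of Theorem~\ref{main} shows that the restriction has all eight codewords. Without \eqref{hyp} it can fail, even for convex fields.

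\begin{ex}\label{four}
Let $U_1$ be the open disk of radius $4$ about the origin, let $U_2$ and $U_3$ be the open disks of radius $5$ about $(-4,0)$ and $(4,0)$, and let $U_4=(-10,10)\times(0,6)$. Here $U_2\cap U_3\subset U_1$, and the code consists of the $14$ subsets of $[4]$ other than $23$ and $234$. The diagram is connected and has $12$ crossings, hence $14$ faces, so it is well-formed. Its toric ideal contains the particular cubic $p_{123}-p_1p_2p_3$. The restriction to $\{1,2,3\}$ retains this cubic but has only seven codewords, so by the same paragraph it is not inductively pierced.
\end{ex}

Finally, our statement makes explicit two conventions that are implicit in \cite{HMO}, and the theorem needs both.

First, the hypothesis ranges over all ordered triples, although \cite{HMO} displays only $(1,2,3)$. This agrees with \cite[Example 3.11]{HMO}, where a code is said to violate the hypothesis; it does so for $(3,1,2)$ but for no increasing triple. One fixed triple would not suffice. Draw a Venn diagram of three circles on that triple next to a disjoint copy of Example~\ref{four} on four other neurons. The only cubic on the fixed triple has $w=v=\emptyset$, and the code is not inductively pierced.

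Second, boundaries are closed curves, as in \cite{GOY}, whose definitions \cite{HMO} adopts. If lines were allowed, one could take the three half-planes lying beyond the sides of a triangle and put a Venn diagram of three circles inside the triangle. The hypothesis on cubics would hold. However, each half-plane neuron fires in exactly three codewords, whereas the last of the three to be added by a piercing would fire in a number of codewords that is a power of two.

\end{document}
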